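\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathcal{Z}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title{\bf A Lyapunov Exponent Criterion for Ergodic Control of Partially Observed Dissipative Diffusions with Correlated Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

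\begin{document}
\maketitle

\noindent{\bf Abstract:}
We study the vanishing discount limit for a controlled diffusion whose noise also drives a non-decaying observation. The coefficients are smooth, the drift is strictly dissipative, the noise is additive, the cost is bounded, and one constant control is smoothing. We introduce a number $\Lambda_*$, the least top Lyapunov exponent of the Girsanov-transformed state equation along asymptotically optimal fully informed controls. If $\Lambda_*<0$, the limit equals the full information value for every prior with finite variance. If $\Lambda_*>0$ and no control is nearly optimal for two different initial states, there is a positive loss that no reduction of an additional sensor noise removes. Without that noise, the limit then fails to exist for a generic prior on the support of the invariant law. Examples show that $\Lambda_*$ cannot be replaced by the exponent of the optimal feedback, and that a loss may or may not occur when $\Lambda_*=0$.

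\section{Introduction}

Partially observed control problems are usually formulated under a reference probability for which the observation is a Brownian motion. Fleming and Pardoux \cite{FP82} studied the existence of optimal controls in this way. Li and Tang \cite{LT95} obtained a general maximum principle, and Wang et al. \cite{WWX13} treated forward-backward systems in which state and observation share a noise. On infinite horizon, Haadem et al. \cite{HOP13} proved maximum principles with partial information, and Orrieri et al. \cite{OTV19} proved an ergodic maximum principle for fully observed dissipative systems.

Zheng and Shi \cite{ZS22} brought partial observation, correlated noise and infinite horizon together. They work at a large discount rate $\beta$, multiply the sensor by $e^{-\beta t/2}$, and bound the coefficient of the shared noise by a square integrable function of time. Both the information and the correlation therefore die out. This leaves a basic question: if neither dies out, does the problem have an ergodic value at all?

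The difficulty can be seen in their transformed state equation. If
$$dx_t=b(x_t,u_t)dt+\sigma dB_t,\qquad d\eta_t=h(x_t,u_t)dt+dB_t,$$
then $dx_t=\tilde b(x_t,u_t)dt+\sigma d\eta_t$ with $\tilde b=b-\sigma h$. The damping in \cite{ZS22} makes $\tilde b-b$ vanish in the long run. Without it, $\tilde b$ can be expanding although $b$ is strictly dissipative.

Ergodic dynamic programming under partial observation was developed, under various stability, coupling or contraction hypotheses, by Platzman \cite{Pl80}, Borkar \cite{Bo99}, Borkar and Budhiraja \cite{BB04} and Demirci et al. \cite{DKY}; see also \cite{ABG}. These results give a value that is independent of the prior. For linear systems, stability of $\tilde b$ is a minimum phase condition, whose role in the small noise limit is known from Kwakernaak and Sivan \cite{KS72} and Doyle and Stein \cite{DS79}. Zeitouni and Dembo \cite{ZD88} and van Handel \cite{vH09} studied the corresponding question for nonlinear filters without control. In a nonlinear control problem, however, the control changes the stability of $\tilde b$. A wrong estimate can produce a control under which the error grows, while a rare suboptimal action can make it decay. The contributions of this paper, all under assumptions {\bf (A1)--(A3)} below, are as follows.

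(1) We identify the exponent $\Lambda_*$ that governs the problem (Theorem \ref{main}). If $\Lambda_*<0$, partial observation costs nothing in the long run. No observability assumption is needed, nor any stability of $\tilde b$ under other controls. If $\Lambda_*>0$ and the optimal action depends on the state in the sense of {\bf (A4)}, there is a uniform loss for all priors that are absolutely continuous with respect to the invariant law. For a generic prior on its support, the vanishing discount limit does not exist.

(2) We show that an independent sensor noise always restores a single ergodic value. As this noise vanishes, the value tends to that of the worst prior, even if the initial state is known (Theorem \ref{values}). Without this noise, priors of information dimension zero attain the full information value (Theorem \ref{dimension}).

(3) We give formulas for $\Lambda_*$ and show that the criterion is sharp. There may be no loss although the unique optimal feedback has a positive exponent. At $\Lambda_*=0$ the value can jump as a function of the sensor.

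Section 2 formulates the problem and constructs the ergodic values. Section 3 contains the estimates and the main theorem. Section 4 gives examples and compares the results with earlier work. Three proofs are placed in the Appendix.

\section{Problem formulation and preliminaries}

We write $|\cdot|$ for Euclidean and operator norms, and $\|P-Q\|=\sup_E|P(E)-Q(E)|$. Relative entropy is denoted by $\mathcal H(P|Q)$ and the stochastic exponential by $\mathcal E$. A \emph{prior} is a law on $\R^n$ with finite second moment.

Let $U$ be a compact metric space, $\sigma$ a constant $n\times d$ matrix, and $B,W$ independent $d$-dimensional Brownian motions. For $\varepsilon\in[0,1)$ consider
\begin{equation}\label{system}
\left\{\begin{aligned}
dx_t&=b(x_t,u_t)dt+\sigma dB_t,\qquad x_0\sim\mu,\\
d\eta_t&=h(x_t,u_t)dt+dB_t,\qquad\ \ \eta_0=0,\\
\xi^\varepsilon_t&=\sqrt{1-\varepsilon^2}\,\eta_t+\varepsilon W_t .
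\end{aligned}\right.
\end{equation}
The controller observes $\xi^\varepsilon$ and pays a running cost $f(x_t,u_t)$. Put $\tilde b=b-\sigma h$. The following assumptions are in force throughout.

\medskip
{\bf (A1)} The maps $b,h$ are continuous and $C^\infty$ in $x$. Each of their $x$-derivatives of positive order is bounded and continuous on $\R^n\times U$. The cost $f$ is continuous, takes values in $[0,1]$, and is Lipschitz in $x$ uniformly in $u$. We fix a common Lipschitz constant $K\ge1$ in $x$ for $b,h,\tilde b,f$.

{\bf (A2)} For some $\kappa>0$, $\langle b(x,u)-b(x',u),x-x'\rangle\le-\kappa|x-x'|^2$ for all $x,x',u$.

{\bf (A3)} There is a constant control $u^\circ\in U$ whose transition function $P_t$ has the following property: $P_1(x,\cdot)$ has a Lebesgue density and is continuous in $x$ in total variation.

\medskip
Condition {\bf (A3)} holds if $\sigma$ has rank $n$, and more generally under H\"ormander's parabolic condition for $u^\circ$ at every point. By {\bf (A2)--(A3)}, $P_t$ has a unique invariant law $m$, which has a density and all moments.

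We use the weak formulation. On a canonical space with reference measure $\PP$, let $x_0\sim\mu$, a uniform variable $\zeta$, and Brownian motions $\eta,W$ be independent. The variable $\zeta$ serves for randomization. Let $(\F_t)$ be the filtration of all these variables, and $(\G_t)$ that of $(\zeta,\eta)$. Let $\U^\varepsilon$ consist of the progressive $U$-valued functionals of $(\zeta,\xi^\varepsilon)$. Let $\U^*$ consist of those of $(x_0,\zeta,\eta)$; we call them \emph{informed}. Absorbing $W$ into $\zeta$ gives $\U^\varepsilon\subset\U^0\subset\U^*$. With the control path frozen, define
\begin{equation}\label{flow}
\Phi_t(x)=x+\int_0^t\tilde b(\Phi_s(x),u_s)ds+\sigma\eta_t,\qquad
\Z_t(x)=\mathcal E\Big(\int_0^\cdot h(\Phi_s(x),u_s)\cdot d\eta_s\Big)_t ,
\end{equation}
and $x_t=\Phi_t(x_0)$. An informed controller thus knows the state. By Bene\v s' criterion \cite[Corollary 3.5.16]{KaSh}, $\Z_t(x_0)$ is a martingale. The measures $\Z_t(x_0)\PP|_{\F_t}$ extend to a measure $\PP^u_\mu$, the unique weak solution of \eqref{system}. It need not be equivalent to $\PP$ on $\F_\infty$. We write $x$ in place of $\delta_x$, and $\Phi_{s,t}$ for the flow from time $s$ to time $t$.

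For $\iota\in[0,1)\cup\{*\}$ set
\begin{gather*}
J_T(\mu,u)=\E^u_\mu\int_0^Tf(x_t,u_t)dt,\qquad
j_\beta(\mu,u)=\E^u_\mu\int_0^\infty e^{-\beta t}f(x_t,u_t)dt,\\
\bar J(\mu,u)=\limsup_{T\to\infty}\frac{J_T(\mu,u)}T,\qquad
v^\iota_T(\mu)=\inf_{u\in\U^\iota}J_T(\mu,u),\qquad V^\iota_\beta(\mu)=\inf_{u\in\U^\iota}j_\beta(\mu,u).
\end{gather*}
Since $j_\beta=\beta\int_0^\infty e^{-\beta T}J_TdT$, we have
\begin{equation}\label{abel}
\liminf_{T\to\infty}\frac{v^\iota_T(\mu)}T\le\liminf_{\beta\to0}\beta V^\iota_\beta(\mu)\le\limsup_{\beta\to0}\beta V^\iota_\beta(\mu)\le\inf_{u\in\U^\iota}\bar J(\mu,u).
\end{equation}
Fatou's lemma gives $\bar J(\mu,u)\le\int\bar J(x,u)\mu(dx)$. Finally, let $\Psi_{s,t}=D\Phi_{s,t}(x_s)$, so that
$$\partial_t\Psi_{s,t}=\tilde b_x(x_t,u_t)\Psi_{s,t},\qquad |\Psi_{s,t}^{\pm1}|\le e^{K(t-s)},$$
and put $\Lambda_T(\mu,u)=\E^u_\mu\log|\Psi_{0,T}|$.

We shall use three groups of standard facts.

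\emph{Dissipativity.} Suppose that $x,x'$ solve the state equation with the same control and with noises differing by $\int g\,dt$. Then {\bf (A2)} gives
\begin{equation}\label{contract}
|x_t-x'_t|\le e^{-\kappa(t-s)}|x_s-x'_s|+|\sigma|\int_s^te^{-\kappa(t-a)}|g_a|da .
\end{equation}
Subtracting an Ornstein--Uhlenbeck process gives, for every adapted control and $p\ge1$,
\begin{equation}\label{moment}
\E\big[|x_{t+s}|^p\,\big|\,\F_t\big]^{1/p}\le e^{-\kappa s}|x_t|+C_p .
\end{equation}
Coupling with a stationary solution up to time $s-1$ and then using {\bf (A3)} shows that $\|P_s(x,\cdot)-m\|\to0$ locally uniformly in $x$. Hence
\begin{equation}\label{mix}
\|P_s(x,\cdot)-m\|\le\omega(s)(1+|x|),\qquad\text{where }\omega(s)\to0 .
\end{equation}

\emph{Continuation and step controls.} Given $\F_t$, the future is that of the system started at $x_t$ under the control $u^{(t)}$ obtained by freezing the past. A \emph{step control} is constant between the points of a deterministic locally finite grid. Step controls are dense in $\U^*$ for convergence in measure \cite[Lemma 3.2.6]{Kr}. By Gronwall's and Scheff\'e's lemmas, they suffice in $v_T^*$. By induction over the grid, a step functional of $(x_0,\zeta,\eta)$ can be rewritten as one of $(x_0,\zeta,B)$, and conversely. An informed controller can therefore simulate an initial state with another law and apply the corresponding control. By \eqref{contract},
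\begin{equation}\label{informed}
\sup_T|v_T^*(\mu)-v_T^*(m)|<\infty .
\end{equation}

\emph{Filtering} \cite[Chapter 7]{LS}, \cite{KZZ}. Let $u\in\U^0$, $h_t=h(x_t,u_t)$ and $\hat h_t=\E_\mu^u[h_t|\G_t]$. The innovation $I=\eta-\int\hat h\,dt$ is a $(\G_t)$-Brownian motion under $\PP^u_\mu$, and the density of $\PP^u_\mu$ on $\G_t$ is $\mathcal E(\int\hat h\cdot d\eta)_t$. The mutual information between $x_0$ and $\G_T$ equals
\begin{equation}\label{duncan}
\mathcal I_T=\frac12\E^u_\mu\int_0^T|h_t-\hat h_t|^2dt .
\end{equation}
For a bounded $(\G_t)$-stopping time $\tau$, Pinsker's inequality and Girsanov's theorem give, on $\G_\tau$,
\begin{equation}\label{pinsker}
2\|\PP^u_x-\PP^u_{x'}\|^2\le\mathcal H(\PP^u_x|\PP^u_{x'})\le\frac{K^2}2\E_x^u\int_0^\tau|\Phi_t(x)-\Phi_t(x')|^2dt .
\end{equation}

We next turn a finite horizon control into a long-run one. Let $T\ge1$, $u\in\U^\iota$ and $L=\sqrt T+T$. Call the cycle $[kL,(k+1)L)$ \emph{idle} if $j^3\le k<j^3+j$ for some integer $j\ge1$. Define $u^\sharp\in\U^\iota$ as follows. On idle cycles it equals $u^\circ$. On every other cycle it equals $u^\circ$ for time $\sqrt T$ and then runs $u$ \emph{afresh}. This means that $u$ receives new randomization, the new increments of the observation and, if $\iota=*$, the current state as its initial state. The idle cycles will be needed in Lemma \ref{localize}.

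\begin{lemma}\label{repeat}
There is a function $\omega_1(T)\to0$, independent of $\iota$ and $u$, such that for each $y\in\R^n$, $\PP^{u^\sharp}_y$-almost surely,
\begin{align*}
\limsup_{t\to\infty}\frac1t\int_0^tf(x_s,u_s^\sharp)ds&\le\frac{J_T(m,u)}T+\omega_1(T),\\
\limsup_{N\to\infty}\frac1{NL}\sum_{k<N}\log|\Psi_{kL,(k+1)L}|&\le\frac{\Lambda_T(m,u)}T+\omega_1(T).
\end{align*}
\end{lemma}

\begin{proof}
Idle cycles have density zero. For any other cycle put $a_k=T\omega(\sqrt T)(1+|x_{kL}|)$. By \eqref{mix}, the conditional means of its cost and of its log-norm given $\F_{kL}$ are at most
$$\sqrt T+J_T(m,u)+a_k\quad\text{and}\quad K\sqrt T+\Lambda_T(m,u)+2Ka_k .$$
The strong law for martingale differences with bounded variance, together with \eqref{moment}, gives $\limsup N^{-1}\sum_{k<N}|x_{kL}|\le C_1/(1-e^{-\kappa})$. Apply the same law to the costs and the log-norms.
\end{proof}

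\begin{theorem}\label{values}
Let {\bf (A1)--(A3)} hold. For $\iota\in[0,1)\cup\{*\}$ the following limits exist and
\begin{equation}\label{rho}
\rho_\iota:=\lim_{T\to\infty}\frac{v^\iota_T(m)}T=\lim_{\beta\to0}\beta V^\iota_\beta(m)=\inf_{u\in\U^\iota}\sup_x\bar J(x,u).
\end{equation}
If $\iota\ne0$, then $\beta V^\iota_\beta(\mu)\to\rho_\iota$ for every prior $\mu$. All limit points of $\beta V^0_\beta(\mu)$ lie in $[\rho_*,\rho_0]$. Moreover $\rho_\varepsilon\ge\rho_0$, and $\rho_\varepsilon\to\rho_0$ as $\varepsilon\to0$.
\end{theorem}

\begin{proof}
{\bf The limits.} Lemma \ref{repeat} gives, for every $T\ge1$,
\begin{equation}\label{sub}
\limsup_{t\to\infty}\frac{v^\iota_t(m)}t\le\inf_{u\in\U^\iota}\sup_x\bar J(x,u)\le\frac{v^\iota_T(m)}T+\omega_1(T).
\end{equation}
With \eqref{abel} this proves \eqref{rho} and $\limsup\beta V^\iota_\beta(\mu)\le\rho_\iota$. By \eqref{informed}, $\liminf\beta V^\iota_\beta(\mu)\ge\rho_*$.

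{\bf Vanishing noise.} The inclusion $\U^\varepsilon\subset\U^0$ gives $\rho_\varepsilon\ge\rho_0$. Under the reference measure we can realize all the problems with one pair $(\xi,W')$ of independent Brownian motions, by setting $\eta=\sqrt{1-\varepsilon^2}\,\xi+\varepsilon W'$. For a fixed functional $u(\zeta,\xi)$, the states and the densities $\Z_T$ converge in probability as $\varepsilon\to0$. The densities then converge in $L^1$. Hence $\limsup v_T^\varepsilon(m)\le v^0_T(m)$, and \eqref{sub} yields $\limsup\rho_\varepsilon\le\rho_0$.

{\bf Independence of the prior for $\varepsilon>0$.} Let $c_\beta=\inf\{j_\beta(x,u)+|x|:x\in\R^n,\ u\in\U^\varepsilon\}\le1/\beta$. Since $V_\beta^\varepsilon(\mu)\ge c_\beta-\int|x|d\mu$, it suffices to show that $\liminf\beta c_\beta\ge\rho_\varepsilon$. Choose $(x^\beta,u^\beta)$ within $1$ of the infimum, work under its law, and put $F=\beta\int_0^\infty e^{-\beta t}f\,dt$. Then
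$$\E[F|\F_t]\ge\beta(c_\beta-t-|x_t|),\qquad \E F\le\beta(c_\beta+1-|x^\beta|).$$
Taking $t=1$ and using \eqref{moment} shows that $x^\beta$ is bounded. The same inequalities show that $\E[F|\F_t]-\beta c_\beta\to0$ in $L^1$ for fixed $t$. This variable is bounded by $1$, so it also tends to $0$ in $L^2$.

Fix $x'$, and let $x'_t$ solve the state equation from $x'$ with the same $B$ and the same control path. Set
$$g_t=\varepsilon^{-1}\sqrt{1-\varepsilon^2}\,\big(h(x'_t,u^\beta_t)-h(x_t,u_t^\beta)\big),\qquad D=\mathcal E\Big(\int g\cdot dW\Big).$$
By \eqref{contract}, $|g_t|\le Ce^{-\kappa t}$ with $C$ independent of $\beta$. Thus $\E D_t^2\le C$ and $\E|D_\infty-D_t|\le Ce^{-\kappa t}$. After the change of measure by $D_\infty$, the pair $(x',\xi^\varepsilon)$ solves \eqref{system} with noises $B$ and $W-\int g\,dt$. Therefore
$$\beta j_\beta(x',u^\beta)\le\E[D_\infty F]+C\beta\le\beta c_\beta+o(1)+Ce^{-\kappa t}\qquad(\beta\to0).$$
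Let $t\to\infty$ and integrate against $m(dx')$. Fatou's lemma gives $\limsup\beta(V^\varepsilon_\beta(m)-c_\beta)\le0$, as required.
\end{proof}

\begin{remark}
For a known initial state, $V^0_\beta(x)=V^*_\beta(x)$. The two iterated limits of $\beta V_\beta^\varepsilon(x)$, as $\beta\to0$ and $\varepsilon\to0$, are therefore $\rho_*$ and $\rho_0$. The question is when they agree.
\end{remark}

\begin{definition}
Let $\K$ be the set of all limits of $T_j^{-1}\big(J_{T_j}(m,u_j),\Lambda_{T_j}(m,u_j)\big)$ with $T_j\to\infty$ and $u_j\in\U^*$. Define
$$\Lambda_*=\min\{\lambda:(\rho_*,\lambda)\in\K\}.$$
\end{definition}

The set $\K$ is a compact subset of $[\rho_*,1]\times[-K,K]$ and contains a point with first coordinate $\rho_*$. So the minimum exists. Its definition involves no filter.

For the lower bound we need the state to matter for the choice of action. Some such condition is necessary, as a constant $f$ shows. It is assumed only where stated.

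\medskip
{\bf (A4)} There is a Lipschitz function $w$ such that the regret
$$G(x,u)=J_1(x,u)-\rho_*+\E^u_xw(x_1)-w(x)$$
is nonnegative on $\R^n\times\U^0$, and $\inf_{u\in\U^0}[G(x,u)+G(x',u)]>0$ whenever $x\ne x'$.

\medskip
If $\sigma$ has rank $n$, this holds as soon as the fully observed optimal feedback is unique and has no nonzero period; see Proposition \ref{verify}.

\section{The ergodic value and the Lyapunov exponent}

In this section $\varepsilon=0$, except where $\rho_\varepsilon$ appears.

\subsection{Information estimates}

We begin with a deterministic estimate. It is a weighted, nonautonomous form of Yomdin's bound on the growth of curves \cite{Yo87}; compare Kozlovski \cite{Ko98} and Burguet \cite{Bu20}. The Appendix contains a complete proof.

\begin{lemma}\label{yomdin}
For each $\delta>0$ there are $M,C$ such that, for all control paths, all continuous paths $\eta$, all $N$ and all $a_0,\dots,a_N\in\R^n$,
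$$\int_{\R^n}|D\Phi_N(x)|\exp\Big(-M\sum_{k=0}^N|\Phi_k(x)-a_k|^2\Big)dx\le Ce^{\delta N}.$$
\end{lemma}

It follows that expansion forces estimation error under every control. Put $\hat x_k=\E^u_\mu[x_k|\G_k]$ and $e_k=\E_\mu^u|x_k-\hat x_k|^2$.

\begin{lemma}\label{info}
For each $\delta>0$ there is $C_\delta$ such that, for all $u\in\U^0$ and all priors $\mu$ with a density bounded by $M_0$,
$$\Lambda_N(\mu,u)\le\delta N+C_\delta\sum_{k=0}^Ne_k+C_\delta+\log M_0 .$$
\end{lemma}

\begin{proof}
Let $P$ be the joint law of $x_0$ and $(\zeta,\eta_{[0,N]})$, and $Q$ the product of its two marginals. For $t\in[k,k+1]$, the variable $h(\Phi_{k,t}(\hat x_k),u_t)$ is $\G_t$-measurable. Hence $\E|h_t-\hat h_t|^2\le K^2e^{2K}e_k$, and by \eqref{duncan},
$$\mathcal H(P|Q)\le K^2e^{2K}\sum_{k<N}e_k .$$
Let $F=\log|D\Phi_N(x_0)|-M\sum_{k\le N}|\Phi_k(x_0)-\hat x_k|^2$. The control and the points $\hat x_k$ are functions of $(\zeta,\eta)$. Integrating first in $x_0$, Lemma \ref{yomdin} gives $\E_Qe^F\le M_0Ce^{\delta N}$. Now apply the entropy inequality $\E_PF\le\mathcal H(P|Q)+\log\E_Qe^F$.
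\end{proof}

\begin{lemma}\label{regret}
Let {\bf (A4)} hold. For each $R\ge1$ there is $A_R$ such that, for all $u\in\U^0$ and all compactly supported $\mu$,
$$\sum_{k=0}^Ne_k\le CR^{-2}N+A_R\big(J_N(\mu,u)-\rho_*N\big)+C_{R,\mu},$$
where $C$ does not depend on $R$, $\mu$ or $u$.
\end{lemma}

\begin{proof}
We have $|\Phi_t(x)-\Phi_t(x')|\le e^{Kt}|x-x'|$. By \eqref{pinsker} and \eqref{moment}, the functions $G(\cdot,u)$ are therefore locally equicontinuous. By compactness, $G(x,u)+G(x',u)\ge c_R>0$ for all $u$ when $|x|,|x'|\le R$ and $|x-x'|\ge1/R$. Consequently, for all $x,x',u$,
$$|x-x'|^2\le R^{-2}(1+4|x|^4+4|x'|^4)+4R^2c_R^{-1}\big(G(x,u)+G(x',u)\big).$$
Apply this to $u^{(k)}$, which is determined by $\G_k$, and to two independent samples from the conditional law of $x_k$ given $\G_k$. With $A_R=4R^2/c_R$ we obtain
$$e_k\le R^{-2}(1+4\E|x_k|^4)+A_R\,\E G(x_k,u^{(k)}).$$
Finally, $\sum_{k<N}\E G(x_k,u^{(k)})=J_N-\rho_*N+\E w(x_N)-\E w(x_0)$. Use \eqref{moment} to bound $e_N$ and the moments.
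\end{proof}

\begin{lemma}\label{sample}
Suppose that $\mu\le Cm$ for some $C\ge1$, and let $u_N\in\U^0$. Every limit point of the sequence $N^{-1}(J_N(\mu,u_N),\Lambda_N(\mu,u_N))$ belongs to $\K$.
\end{lemma}

\begin{proof}
Let $s=\lceil N^{1/4}\rceil$. An informed controller with prior $m$ uses $u^\circ$. At the times $s,2s,\dots,s^2$ it accepts the current state $x$ with probability $C^{-1}\frac{d\mu}{dm}(x)$. At the first acceptance it runs $u_N$ afresh for time $N$. It uses $u^\circ$ on the rest of $[0,N+s^2]$.

By \eqref{mix} and \eqref{moment}, for each fixed $i$ the law of the state, restricted to first acceptance at trial $i$, tends in total variation to $C^{-1}(1-C^{-1})^{i-1}\mu$. These measures add up to $\mu$. So acceptance occurs with probability tending to one, and the accepted law tends to $\mu$ in total variation. The additional time $s^2=o(N)$ changes the cost by at most $s^2$ and the log-norm by at most $Ks^2$.
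\end{proof}

In the opposite direction, a prior that carries little information causes little loss. Let $H_r(\mu)$ be the Shannon entropy of $\mu$ on the grid of cubes of side $r$. The upper information dimension is $\bar d(\mu)=\limsup_{r\to0}H_r(\mu)/\log(1/r)\le n$.

\begin{theorem}\label{dimension}
Let {\bf (A1)--(A3)} hold and put $K_0=\sup|\tilde b_x|$. For every prior $\mu$,
$$\limsup_{\beta\to0}\beta V^0_\beta(\mu)\le\rho_*+K|\sigma|\kappa^{-1}\sqrt{2K_0\,\bar d(\mu)} .$$
In particular, $\beta V^0_\beta(\mu)\to\rho_*$ if $\bar d(\mu)=0$.
\end{theorem}

\begin{proof}
Let $\delta>0$. Lemma \ref{repeat} provides an informed step control $\bar u$ with $\bar J(0,\bar u)\le\rho_*+\delta$. Write it as a functional of $(\zeta,B)$. For the prior $\mu$, define $u=\bar u(\zeta,I)\in\U^0$. This is well defined by induction over the grid, since the innovation up to a grid point involves only earlier actions. Let $dz=b(z,u)dt+\sigma dI$ with $z_0=0$. Then $(z,u)$ has the law of the informed pair. As $dB-dI=(\hat h_t-h_t)dt$, \eqref{contract} and \eqref{duncan} give
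$$J_T(\mu,u)\le J_T(0,\bar u)+C+K|\sigma|\kappa^{-1}\sqrt{2T\mathcal I_T}.$$
For every probability $Q$ on $\G_T$ we have $\mathcal I_T\le\int\mathcal H(\PP_x^u|Q)\mu(dx)$. Take $Q=\sum p_i\PP^u_{c_i}$, where $c_i$ and $p_i$ are the centres and the masses of the cubes. Since $Q\ge p_i\PP^u_{c_i}$, \eqref{pinsker} yields
$$\mathcal I_T\le H_r(\mu)+nK^2Te^{2K_0T}r^2.$$
The choice $r=e^{-K_0T}/T$ gives $\limsup\mathcal I_T/T\le K_0\bar d(\mu)$. Conclude by \eqref{abel} and let $\delta\to0$.
\end{proof}

\subsection{Locking and localization}

Throughout this subsection fix $(\rho,\lambda)\in\K$ with $\lambda<0$, and $\delta\in(0,1)$. By Lemma \ref{repeat} there are $u^\sharp\in\U^*$ and $c>0$ such that, from every initial point, almost surely,
\begin{equation}\label{good}
\limsup_{t\to\infty}\frac1t\int_0^tf\,ds\le\rho+\delta,\qquad
\limsup_{N\to\infty}\frac1N\sum_{k<N}\log|\Psi_{kL,(k+1)L}|\le-3c .
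\end{equation}
Let $u^y\in\U^0$ be the functional $u^\sharp$ with $x_0$ replaced by $y$. It acts as though the state were $y_t=\Phi_t(y)$. We first show that a sufficiently accurate guess $y$ is almost as good as the truth.

\begin{lemma}\label{lock}
For every $R$ there is $r>0$ such that, if $|y|\le R$ and $|x-y|\le r$, then
$$\bar J(x,u^y)\le\rho+2\delta,\qquad \|\PP^{u^y}_x-\PP^{u^y}_y\|\le\delta\ \text{ on every }\G_t .$$
\end{lemma}

\begin{proof}
Work under $\PP^{u^y}_y$ and set
$$D_s(r)=\sup_{|x-y_s|\le r}\int_s^\infty|\Phi_{s,t}(x)-y_t|^2dt .$$
Put $a_k=|\Psi_{kL,(k+1)L}|\ge e^{-KL}$ and $d_k=|\Phi_{kL}(x)-y_{kL}|$. By Taylor's formula there is a deterministic $r_0>0$ such that
$$d_{k+1}\le a_kd_k+Cd_k^2\le e^ca_kd_k\qquad\text{whenever }d_k\le r_0 .$$
By \eqref{good}, $M=\sup_{N\ge0}e^{2cN}\prod_{k<N}a_k$ is almost surely finite. If $d_0\le r_0/M$, induction gives $d_N\le Me^{-cN}d_0$. Hence $D_0(r)\to0$ almost surely as $r\to0$.

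The map $\Phi_1$ and its inverse are $e^K$-Lipschitz. So $D_1(r)\le D_0(e^Kr)$ and $D_0(r)\le e^{2K}r^2+D_1(e^Kr)$. The control equals $u^\circ$ on $[0,1]$, and afterwards depends on $(y,\eta_{[0,1]})$ only through $y_1$. By {\bf (A3)}, the law of $D_1(r)$ is thus continuous in $y$ in total variation. Dini's theorem shows that $D_1(r)\to0$ in probability, uniformly for $|y|\le R$. The same then holds for $D_0(r)$.

Let $\alpha=\delta/(2K)$, and choose $r$ so that $\PP_y^{u^y}(D_0(r)\ge\alpha^2)\le\alpha$ for $|y|\le R$. For $|x-y|\le r$, let $\tau$ be the first time at which $\int_0^t|\Phi_s(x)-y_s|^2ds$ reaches $\alpha^2$. If $F\in[0,1]$ is $\G_t$-measurable, then $F1_{\tau>t}+1_{\tau\le t}$ is $\G_{\tau\wedge t}$-measurable. So \eqref{pinsker} gives
$$\E_x^{u^y}F\le\E_y^{u^y}[F1_{\tau>t}]+\alpha+K\alpha/2\le\E_y^{u^y}[F1_{\tau>t}]+\delta .$$
Indicators give the second assertion. For the first take $F=t^{-1}\int_0^tf(\Phi_s(x),u^y_s)ds$. On $\{\tau>t\}$ it differs from the corresponding average along $y_s$ by at most $K\alpha/\sqrt t$.
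\end{proof}

A fixed guess is accurate with positive probability. This alone is not enough, because the controller has to recognize success. After a wrong guess the exponent may be positive, and the observations might still resemble those of a right one. The idle cycles resolve this difficulty.

\begin{lemma}\label{localize}
Let $y\in\supp m$, $u=u^y$ and $P=\PP_m^{u}$. There are times $t_j$, events $A_j\in\G_{t_j}$, and a $(\G_t)$-adapted process $z$ with $\sup_t\E_P|z_t|<\infty$, such that
$$\lim_{j\to\infty}P(A_j)>0,\qquad \lim_{j\to\infty}\E_P\big[1_{A_j}|x_{t_j}-z_{t_j}|\big]=0 .$$
\end{lemma}

\begin{proof}
Let $g_t=h(y_t,u_t)-\hat h_t$ and $A=\{\int_0^\infty|g_t|^2dt<\infty\}$. The density of $\PP_y^u$ with respect to $P$ on $\G_t$ is $\ell_t=\mathcal E(\int g\cdot dI)_t$. If $P(A)=0$, then $\ell_t\to0$ almost surely, and the total variation distance $\E_P(1-\ell_t)^+$ tends to $1$. But Lemma \ref{lock} bounds this distance by $1-(1-\delta)\,m\{x:|x-y|\le r\}<1$. Hence $P(A)>0$.

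Let $dz=b(z,u)dt+\sigma dI$ with $z_0=y$. By \eqref{moment}, $x_t$, $z_t$ and $\hat h_t$ have bounded fourth moments. Since
$$dy_t=b(y_t,u_t)dt+\sigma(dI_t-g_tdt),$$
\eqref{contract} shows that $y_t-z_t$ is square integrable in time on $A$. Therefore
\begin{equation}\label{onA}
\int_0^\infty|h(z_t,u_t)-\hat h_t|^2dt<\infty\quad\text{on }A .
\end{equation}

Let $[s_j,t_j)=[j^3L,(j^3+j)L)$ be the $j$th idle period, and $A_j=\{P(A|\G_{s_j})>1/2\}$. Then $P(A_j\triangle A)\to0$. Write $h^\circ=h(\cdot,u^\circ)$. For $t\in[s_j,t_j)$, orthogonality gives
\begin{equation}\label{split}
\E_P\big[1_{A_j}|h_t-\hat h_t|^2\big]
=\E_P\big[1_{A_j}(|h^\circ(x_t)|^2-|h^\circ(z_t)|^2)\big]+\E_P\big[1_{A_j}(|h^\circ(z_t)|^2-|\hat h_t|^2)\big].
\end{equation}
During the idle period $x$ and $z$ are Markov processes with the \emph{same} transition function, relative to $(\F_t)$ and $(\G_t)$ respectively. By \eqref{contract} and \eqref{moment},
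$$\big|(P_s|h^\circ|^2)(x)-(P_s|h^\circ|^2)(x')\big|\le Ce^{-\kappa s}(1+|x|+|x'|)^2 .$$
So the first term on the right of \eqref{split} is $O(e^{-\kappa(t-s_j)})$. For fixed $S$, the integral of the second term over $[t_j-S,t_j]$ tends to zero. This follows from \eqref{onA}, the fourth moment bounds and the Cauchy--Schwarz inequality. Since $t_j-s_j\to\infty$, we get
$$\E_P\Big[1_{A_j}\int_{t_j-S}^{t_j}|h_t-\hat h_t|^2dt\Big]\to0 .$$
The noises of $x$ and $z$ differ by $\int(\hat h_t-h_t)dt$. By \eqref{contract}, $\limsup_j\E_P[1_{A_j}|x_{t_j}-z_{t_j}|]\le Ce^{-\kappa S}$. Let $S\to\infty$.
\end{proof}

\subsection{The criterion}

We can now prove the main result.

\begin{theorem}\label{main}
Let {\bf (A1)--(A3)} hold.

{\rm(i)} If $(\rho,\lambda)\in\K$ and $\lambda<0$, then $\rho_0\le\rho$. In particular, if $\Lambda_*<0$, then
$$\lim_{\beta\to0}\beta V^0_\beta(\mu)=\lim_{\varepsilon\to0}\rho_\varepsilon=\rho_*\qquad\text{for every prior }\mu .$$

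{\rm(ii)} If $\Lambda_*>0$ and {\bf (A4)} holds, there is $\gamma>0$ such that
$$\liminf_{\beta\to0}\beta V^0_\beta(\mu)\ge\rho_*+\gamma\ \text{ for every prior }\mu\ll m,\qquad \rho_\varepsilon\ge\rho_*+\gamma\ \text{ for every }\varepsilon\in[0,1).$$
Moreover, in the space of priors on $\supp m$ with the $2$-Wasserstein metric, there is a dense $G_\delta$ set on which
$$\liminf_{\beta\to0}\beta V^0_\beta(\mu)=\rho_*,\qquad\limsup_{\beta\to0}\beta V^0_\beta(\mu)\ge\rho_*+\gamma .$$
\end{theorem}

\begin{proof}
(i) Fix $\delta\in(0,1)$ and use the notation of Lemma \ref{localize}. Let $p=\lim P(A_j)$. Choose $R$ with $\sup_tP(|z_t|>R)\le p/4$, and take the corresponding $r$ from Lemma \ref{lock}. For large $j$, the observable event $E=A_j\cap\{|z_{t_j}|\le R\}$ satisfies
$$q:=P(E)\ge p/2,\qquad P\big(E,\ |x_{t_j}-z_{t_j}|>r\big)\le\delta q .$$
Use $u^y$ until time $t_j$. On $E$, start $u^{z_{t_j}}$ afresh. Off $E$, start a control with $\sup_x\bar J\le\rho_0+\delta q$, which exists by \eqref{rho}. This defines $u'\in\U^0$. By \eqref{rho}, Lemma \ref{lock} and Fatou's lemma,
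$$\rho_0\le\bar J(m,u')\le q(\rho+2\delta)+\delta q+(1-q)\rho_0+\delta q .$$
Hence $\rho_0\le\rho+4\delta$. Let $\delta\to0$. The remaining assertion follows from Theorem \ref{values}.

(ii) Since $\K$ is compact, there is $\gamma_0>0$ such that $\lambda\ge\Lambda_*/2$ whenever $(\rho,\lambda)\in\K$ and $\rho\le\rho_*+\gamma_0$. Suppose first that $\mu$ has compact support and bounded densities with respect to both $m$ and Lebesgue measure. Put $\rho=\liminf v^0_T(\mu)/T$. Choose $u_N\in\U^0$ and a subsequence of integers along which
$$N^{-1}\big(J_N(\mu,u_N),\Lambda_N(\mu,u_N)\big)\to(\rho,\lambda).$$
By Lemma \ref{sample}, $(\rho,\lambda)\in\K$. By Lemmas \ref{info} and \ref{regret},
$$\lambda\le\delta+C_\delta CR^{-2}+C_\delta A_R(\rho-\rho_*).$$
Take $\delta=\Lambda_*/8$, and then $R$ with $C_\delta CR^{-2}\le\Lambda_*/8$. It follows that
$$\rho-\rho_*\ge\gamma:=\min\big\{\gamma_0,\ \Lambda_*/(4C_\delta A_R)\big\},$$
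and $\gamma$ does not depend on $\mu$.

For every $\alpha>0$, a general $\mu\ll m$ dominates $(1-\alpha)\mu'$ for some $\mu'$ of the kind just treated. Since $f\ge0$, we have $v_T^0(\mu)\ge(1-\alpha)v_T^0(\mu')$. The first two assertions now follow from \eqref{abel} and Theorem \ref{values}.

By \eqref{pinsker}, the functions $j_\beta(\cdot,u)$, $u\in\U^0$, are bounded and equicontinuous for fixed $\beta$. So $V^0_\beta$ is continuous, and
$$\bigcap_k\bigcup_{\beta<1/k}\{\beta V^0_\beta<\rho_*+1/k\},\qquad\bigcap_k\bigcup_{\beta<1/k}\{\beta V^0_\beta>\rho_*+\gamma-1/k\}$$
are $G_\delta$ sets. The first contains the finitely supported priors, by Theorem \ref{dimension}. The second contains all priors $\mu\ll m$. Both classes are dense among the priors on $\supp m$, which form a complete metric space. Baire's theorem completes the proof.
\end{proof}

\section{Examples, comparison with existing results and conclusion}

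We first express {\bf (A4)} and $\Lambda_*$ through the Hamiltonian $H(x,u,q)=\langle b(x,u),q\rangle+f(x,u)$. Suppose that
\begin{equation}\label{hjb}
\tfrac12\tr(\sigma\sigma^\top w_{xx})+\min_{u\in U}H(x,u,w_x)=\rho_*
\end{equation}
has a Lipschitz solution $w\in C^2$. This is automatic if $\sigma$ has rank $n$: the fully observed discounted values are then $C^2$ and $K/\kappa$-Lipschitz, and the classical vanishing discount argument applies \cite[Chapter 3]{ABG}. Let $\mathcal A(x)$ be the set of minimizers in \eqref{hjb}.

\begin{proposition}\label{verify}
Suppose that \eqref{hjb} has a Lipschitz $C^2$ solution.

{\rm(a)} If for all $x\ne x'$ there is $v\in\R^d$ with $\mathcal A(x+\sigma v)\cap\mathcal A(x'+\sigma v)=\emptyset$, then {\bf (A4)} holds.

{\rm(b)} Suppose that $\mathcal A(x)=\{u^*(x)\}$ for all $x$. Let $\mathcal L$ be the generator, under the feedback $u^*$, of $x_t$ together with the direction $\vartheta_t=\Psi_{0,t}\vartheta_0/|\Psi_{0,t}\vartheta_0|$. There is a probability $\nu$ on $\R^n\times S^{n-1}$ such that $\int\mathcal L\varphi\,d\nu=0$ for all $\varphi\in C^2_c$, and
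\begin{equation}\label{FK}
\Lambda_*=\int\big\langle\vartheta,\tilde b_x(x,u^*(x))\vartheta\big\rangle\,\nu(dx,d\vartheta).
\end{equation}
In particular, for $n=1$,
$$\Lambda_*=\int(b_x-\sigma h_x)(x,u^*(x))\,m^*(dx),\qquad m^*(dx)\propto\exp\Big(\frac2{|\sigma|^2}\int_0^xb(a,u^*(a))da\Big)dx .$$
\end{proposition}

The proof is in the Appendix. When the integral in \eqref{FK} is the same for all such $\nu$, it is Khasminskii's formula \cite{Kh67} for the top exponent along the optimal feedback. In each example below $\sigma$ is the identity and $\min_uf(x,u)=0$. Frequent sampling of a minimizing feedback then shows that $\rho_*=0$, and $w=0$ solves \eqref{hjb}.

\begin{example}[Both signs occur]\label{ex1}
Let $n=d=1$, $U=[-1,1]$, $b=-x+u/2$ and $f=(u-\tanh x)^2/4$. Then $u^*=\tanh$, and {\bf (A4)} holds. For the bounded sensor $h=-a\tanh x$,
$$\Lambda_*=-1+a\int\cosh^{-2}x\ m^*(dx).$$
There is no loss for small $a>0$, and there is a loss for large $a$. For the sensor $h=-x$ we have $\tilde b_x=0$. Then $\Lambda_*=0$, and $\rho_0=\rho_*$ by Theorem \ref{dimension}. So Theorem \ref{main}(ii) does not extend to $\Lambda_*=0$.
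\end{example}

\begin{example}[The optimal feedback gives the wrong sign]\label{ex2}
Let $n=d=2$, $b=-x$ and $u=(v,s)\in[-1,1]^2\times[0,1]$. Let $\mathsf J$ be the rotation by $\pi/2$. With $\tanh$ acting on coordinates, set
$$f=\tfrac1{16}|v-\tanh x|^2+\tfrac s2,\qquad h=-x-M_sx,\qquad M_s=(1-s)\,\mathrm{diag}(1,-2)+\tfrac{\pi s}2\mathsf J .$$
Then $\tilde b_x=M_s$, and {\bf (A4)} holds. The unique minimizing feedback has $s=0$ and top exponent $+1$. Now keep $v=\tanh x$, and alternate $s=0$ for time $T$ with $s=1$ for time $1$. Since $(\mathsf Je^{TM_0})^2=-e^{-T}\mathrm{Id}$, the average cost is $1/(2T+2)$ and the exponent is $-T/(2T+2)$. Hence $\Lambda_*\le-1/2$, and partial observation costs nothing. Exchanging the stable and unstable directions in this way is the mechanism of Ma\~n\'e and Bochi \cite{Bo02}.
\end{example}

\begin{example}[A jump at the critical exponent]\label{ex3}
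Let $n=d=5$, $b=-x$ and $U=\R^5/(4\mathbb Z)^5$. Let $e\in[-2,2)^5$ represent $x-u$. Choose a smooth increasing function $\chi$ with $\chi(r)=r^3$ for $r\le1/2$ and $\chi(r)=r$ for $r\ge1$. Set
$$f=\min\{1,|e|\},\qquad \tilde b=x-e+\chi(|e|)\frac e{|e|},\qquad h=b-\tilde b .$$
Since $|\tilde b_x|\le Cf$, we have $\Lambda_*=0$. We prove in the Appendix that $\rho_0>0=\rho_*$. So Theorem \ref{main}(i) does not extend to $\Lambda_*=0$ either. For the sensor $h+ax$ with $a>0$ we have $\Lambda_*=-a$, and hence $\rho_0=0$. The value is therefore discontinuous at $a=0$.
\end{example}

We now compare these results with two lines of earlier work. The first concerns infinite horizon control. For fully observed systems, dissipativity is the basis of the ergodic maximum principle of \cite{OTV19}. Under partial observation, the vanishing discount arguments of \cite{Pl80,Bo99,BB04,DKY} rest on bounds for $V_\beta(\mu)-V_\beta(\mu')$ that are uniform in $\beta$. Our use of an almost best initial condition in Theorem \ref{values} is in the spirit of \cite{Pl80}. In the situation of Theorem \ref{main}(ii), however, $V^0_\beta(m)-V^0_\beta(x)$ is of order $1/\beta$, so no such bound exists. By Example \ref{ex1}, this happens for a scalar state with a bounded sensor and a convex control domain. An ergodic version of \cite{ZS22} that removes the damping, allows perfect correlation and relies on such bounds must therefore assume more than dissipativity of $b$.

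The second line concerns limits on estimation. The results of \cite{KS72,DS79} are linear, and those of \cite{ZD88,vH09} involve no control. Inequalities between information rate and expansion go back to the data rate theorem \cite{NE04}; see \cite{WLH,LLX} for versions with noisy sensors. Wu and Verd\'u \cite{WV11} relate the information dimension of a prior to its estimation error in Gaussian noise. Here the expansion depends on the control and on the unknown trajectory. Examples \ref{ex2} and \ref{ex3} show that this changes both the relevant exponent and the behaviour at its critical value.

Some questions remain open. When $\Lambda_*>0$ we have not computed $\rho_0$, nor shown that every prior $\mu\ll m$ has exactly this value. State-dependent diffusion coefficients, jumps and the backward component of \cite{ZS22} are not treated.

\section*{Appendix}

\emph{Proof of Lemma \ref{yomdin}.} The variational equations of \eqref{flow} have bounded coefficients. Hence $|D\Phi_{k,k+\ell}|\le e^{K\ell}$, and each higher derivative is bounded by a constant that depends on $\ell$ and on its order, but not on $k,u,\eta$.

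Fix an integer $p\ge2$ with $K/p\le\delta/2$. For a number $\theta\in(0,1]$ chosen below, call a curve $c:[0,1]\to\R^n$ \emph{small} if $\sup|c^{(j)}|\le\theta$ for $1\le j\le p$. A \emph{piece} of a curve is its restriction to a closed subinterval, affinely reparametrized by $[0,1]$. Cutting a curve into $q$ equal pieces divides its $j$th derivative by $q^j$.

\emph{Step 1.} Suppose that $\sup|g^{(p)}|\le\theta$, and let $Q$ be a cube with side $\theta$ and centre $a$. We claim that $g^{-1}(Q)$ is covered by at most $Y=Y(n,p)$ intervals on which the pieces of $g$ are small.

Let $P$ be the Taylor polynomial of $g$ at $0$ of degree $p-1$. The derivatives of $g-P$ of orders $0,\dots,p$ are bounded by $\theta$. Thus $g^{-1}(Q)$ lies in $\{t\in[0,1]:|P(t)-a|\le(n+1)\theta\}$, which is a union of at most $2p$ closed intervals. On each of them the piece of $P-a$ is a polynomial of degree less than $p$, bounded by $(n+1)\theta$. By equivalence of norms, its derivatives are at most $C(n,p)\theta$. Cutting each interval into $\lceil C(n,p)+1\rceil$ parts proves the claim.

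\emph{Step 2.} Choose an integer $\ell$ with $6Y\le e^{\delta\ell/2}$, and let $\phi=\Phi_{k,k+\ell}$. For a small curve $c$, the chain rule gives
$$\sup|(\phi\circ c)^{(p)}|\le e^{K\ell}\theta+C_\ell\theta^2\le2e^{K\ell}\theta,$$
once $\theta$ is fixed small enough. Cut $\phi\circ c$ into $\lceil(2e^{K\ell})^{1/p}\rceil\le3e^{\delta\ell/2}$ pieces and apply Step 1. The parameters sent by $\phi\circ c$ into a given cube of side $\theta$ are then covered by at most $e^{\delta\ell}/2$ intervals, on each of which $\phi\circ c$ is small.

\emph{Step 3.} Let $q=\lfloor N/\ell\rfloor$. For $z\in\mathbb Z^n$ put $Q_i(z)=a_{i\ell}+\theta(z+[-\frac12,\frac12]^n)$. Given $z_0,\dots,z_q$, let
$$E=\{x:\Phi_{i\ell}(x)\in Q_i(z_i)\text{ for }0\le i\le q\}.$$
A segment crossing $Q_0(z_0)$ parallel to an axis is a small curve. Iterating Step 2, its intersection with $E$ is covered by at most $(e^{\delta\ell}/2)^q$ intervals whose images under $\Phi_{q\ell}$ have length at most $\theta$. Fubini's theorem in each coordinate direction gives
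$$\int_E|D\Phi_N|\,dx\le e^{K\ell}\int_E|D\Phi_{q\ell}|\,dx\le ne^{K\ell}(e^{\delta\ell}/2)^q .$$
On $Q_i(z)$ we have $|x-a_{i\ell}|\ge\theta|z|/2$. Choose $M$ so that $\sum_ze^{-M\theta^2|z|^2/4}\le2$. Summing over $z_0,\dots,z_q$ bounds the integral in the lemma by
$$ne^{K\ell}\,2^{q+1}(e^{\delta\ell}/2)^q\le2ne^{K\ell}e^{\delta N}.\eqno\square$$

\medskip
\emph{Proof of Proposition \ref{verify}.} Let $H^+(x,u)=H(x,u,w_x(x))-\min_{u'}H(x,u',w_x(x))$. This function is continuous and nonnegative. For every informed control, It\^o's formula gives
$$J_T-\rho_*T+\E w(x_T)-\E w(x_0)=\E\int_0^TH^+(x_t,u_t)dt .$$
In particular $G\ge0$.

(a) Fix $x,x',v$. By compactness of $U$, there are $c,\alpha>0$ such that $H^+(a,u)+H^+(a',u)\ge c$ for all $u$, whenever $a$ and $a'$ lie within $\alpha$ of $x+\sigma v$ and $x'+\sigma v$. For $\tau\le1/2$, let $E$ be the event
$$\sup_{t\le2\tau}\big|\sigma\big(\eta_t-\min\{t/\tau,1\}v\big)\big|\le\alpha/2 .$$
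It has positive Wiener measure. On $E$ and up to time $2\tau$, both trajectories \eqref{flow} stay in a bounded set independent of $u$ and $\tau$. For small $\tau$ their drifts thus contribute at most $\alpha/2$. Integrating over $[\tau,2\tau]$ gives
$$G(x,u)+G(x',u)\ge c\tau\,\E_{\PP}\big[1_E\min\{\Z_1(x),\Z_1(x')\}\big].$$
The right side is bounded away from zero uniformly in $u$, because $\E_\PP|\log\Z_1(x)|$ and $\E_\PP|\log\Z_1(x')|$ are bounded uniformly in $u$.

(b) Take $(T_j,u_j)$ realizing $(\rho_*,\Lambda_*)$, and let $\vartheta_0$ be independent and uniform on the sphere. For every invertible matrix $M$,
$$\log|M|-C_n\le\E\log|M\vartheta_0|\le\log|M| .$$
Also $\log|\Psi_{0,T}\vartheta_0|=\int_0^T\langle\vartheta_t,\tilde b_x\vartheta_t\rangle dt$. The mean occupation measures of $(x_t,\vartheta_t,u_t)$ on $[0,T_j]$ are tight by \eqref{moment}. Their integrals of $H^+$ tend to zero, so every limit is carried by $\{u=u^*(x)\}$. By It\^o's formula its $(x,\vartheta)$-marginal $\nu$ annihilates $\mathcal L\varphi$, and \eqref{FK} follows. For $n=1$, the $x$-marginal of $\nu$ solves the stationary Fokker--Planck equation, whose only probability solution is $m^*$. \hfill$\square$

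\medskip
\emph{Proof that $\rho_0>0$ in Example \ref{ex3}.} Here $m=N(0,\frac12\mathrm{Id})$. Take any $u\in\U^0$ and work under $\PP_m^u$. The conditional density $p_t$ of $x_t$ given $\G_t$ is smooth and positive, since Bayes' formula gives
$$p_t(\Phi_t(x))\propto p_0(x)\,\Z_t(x)/\det D\Phi_t(x).$$
Let $S_t=\nabla\log p_t(x_t)$. Differentiating in $x$ yields
$$\Psi_{0,t}^\top S_t=S_0+\int_0^t\Psi_{0,s}^\top\big(h_x^\top dB_s-\nabla\dv\tilde b\,ds\big),$$
that is, $dS=-(\tilde b_x^\top S+\nabla\dv\tilde b)dt+h_x^\top dB$. The coefficients are bounded, so $\E|S_t|^2<\infty$. As $u_t$ is $\G_t$-measurable, integration by parts gives $\E\langle S_t,F(e_t)\rangle=-\E\dv F(e_t)$ for every smooth periodic field $F$. Hence, for almost every $t$,
$$\frac d{dt}\E|S_t|^2=\E\big[-2\langle S_t,\tilde b_xS_t\rangle+2\Delta\dv\tilde b+\tr(h_xh_x^\top)\big].$$

The matrix $\tilde b_x$ is symmetric and nonnegative. For $|e|\le1/2$ it equals $|e|^2\mathrm{Id}+2ee^\top\ge3ee^\top$. Let $\psi(e)$ be $e$ multiplied by a smooth cutoff with values in $[0,1]$, supported in $\{|e|\le1/2\}$ and equal to $1$ near $0$. Then
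$$\langle S,\tilde b_xS\rangle\ge3\langle\psi,S\rangle^2\ge-30\langle\psi,S\rangle-75 .$$
Therefore $\frac d{dt}\E|S_t|^2\le\E\,\Theta(e_t)$, where
$$\Theta=-60\dv\psi+150+2\Delta\dv\tilde b+\tr(h_xh_x^\top).$$
Near $e=0$ we have $\dv\psi=5$ and $\dv\tilde b=7|e|^2$, and $h_x=-\mathrm{Id}$ at $e=0$. So $\Theta(0)=-300+150+140+5=-5$. Since $\Theta$ is smooth and periodic, $\Theta\le-5+Cf$. Integrating in time gives
$$0\le\E|S_0|^2-5T+CJ_T(m,u)\qquad\text{for all }u\in\U^0 .$$
Thus $\rho_0\ge5/C>0$. \hfill$\square$

\begin{thebibliography}{99}\small
\bibitem{ABG} A. Arapostathis, V. S. Borkar, M. K. Ghosh, \emph{Ergodic Control of Diffusion Processes}, Cambridge Univ. Press, 2012.
\bibitem{Bo02} J. Bochi, Genericity of zero Lyapunov exponents, \emph{Ergodic Theory Dynam. Systems} 22 (2002), 1667--1696.
\bibitem{Bo99} V. S. Borkar, The value function in ergodic control of diffusion processes with partial observations, \emph{Stochastics Stochastics Rep.} 67 (1999), 255--266.
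\bibitem{BB04} V. S. Borkar, A. Budhiraja, A further remark on dynamic programming for partially observed Markov processes, \emph{Stochastic Process. Appl.} 112 (2004), 79--93.
\bibitem{Bu20} D. Burguet, Entropy of physical measures for $C^\infty$ dynamical systems, \emph{Comm. Math. Phys.} 375 (2020), 1201--1222.
\bibitem{DKY} Y. E. Demirci, A. D. Kara, S. Y\"uksel, Average cost optimality of partially observed MDPs: contraction of non-linear filters, optimal solutions and approximations, arXiv:2312.14111.
\bibitem{DS79} J. C. Doyle, G. Stein, Robustness with observers, \emph{IEEE Trans. Automat. Control} 24 (1979), 607--611.
\bibitem{FP82} W. H. Fleming, E. Pardoux, Optimal control for partially observed diffusions, \emph{SIAM J. Control Optim.} 20 (1982), 261--285.
\bibitem{HOP13} S. Haadem, B. \O ksendal, F. Proske, Maximum principles for jump diffusion processes with infinite horizon, \emph{Automatica} 49 (2013), 2267--2275.
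\bibitem{KZZ} T. T. Kadota, M. Zakai, J. Ziv, Mutual information of the white Gaussian channel with and without feedback, \emph{IEEE Trans. Inform. Theory} 17 (1971), 368--371.
\bibitem{KaSh} I. Karatzas, S. E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.
\bibitem{Kh67} R. Z. Khasminskii, Necessary and sufficient conditions for the asymptotic stability of linear stochastic systems, \emph{Theory Probab. Appl.} 12 (1967), 144--147.
\bibitem{Ko98} O. S. Kozlovski, An integral formula for topological entropy of $C^\infty$ maps, \emph{Ergodic Theory Dynam. Systems} 18 (1998), 405--424.
\bibitem{Kr} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.
\bibitem{KS72} H. Kwakernaak, R. Sivan, The maximally achievable accuracy of linear optimal regulators and linear optimal filters, \emph{IEEE Trans. Automat. Control} 17 (1972), 79--86.
\bibitem{LLX} M. Li, F. Liu, Y. Xiong, J. Xu, T. Liu, Sensing-limited control of noiseless linear systems under nonlinear observations, arXiv:2601.12782.
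\bibitem{LT95} X. Li, S. Tang, General necessary conditions for partially observed optimal stochastic controls, \emph{J. Appl. Probab.} 32 (1995), 1118--1137.
\bibitem{LS} R. S. Liptser, A. N. Shiryaev, \emph{Statistics of Random Processes I}, 2nd ed., Springer, 2001.
\bibitem{NE04} G. N. Nair, R. J. Evans, Stabilizability of stochastic linear systems with finite feedback data rates, \emph{SIAM J. Control Optim.} 43 (2004), 413--436.
\bibitem{OTV19} C. Orrieri, G. Tessitore, P. Veverka, Ergodic maximum principle for stochastic systems, \emph{Appl. Math. Optim.} 79 (2019), 567--591.
\bibitem{Pl80} L. K. Platzman, Optimal infinite-horizon undiscounted control of finite probabilistic systems, \emph{SIAM J. Control Optim.} 18 (1980), 362--380.
\bibitem{vH09} R. van Handel, When do nonlinear filters achieve maximal accuracy?, \emph{SIAM J. Control Optim.} 48 (2009), 3151--3168.
\bibitem{WLH} N. Wan, D. Li, N. Hovakimyan, An information-theoretic analysis of continuous-time control and filtering limitations by the I-MMSE relationships, arXiv:2201.00995.
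\bibitem{WWX13} G. Wang, Z. Wu, J. Xiong, Maximum principles for forward-backward stochastic control systems with correlated state and observation noises, \emph{SIAM J. Control Optim.} 51 (2013), 491--524.
\bibitem{WV11} Y. Wu, S. Verd\'u, MMSE dimension, \emph{IEEE Trans. Inform. Theory} 57 (2011), 4857--4879.
\bibitem{Yo87} Y. Yomdin, Volume growth and entropy, \emph{Israel J. Math.} 57 (1987), 285--300.
\bibitem{ZD88} O. Zeitouni, A. Dembo, On the maximal achievable accuracy in nonlinear filtering problems, \emph{IEEE Trans. Automat. Control} 33 (1988), 965--967.
\bibitem{ZS22} Y. Zheng, J. Shi, The maximum principle for discounted optimal control of partially observed forward-backward stochastic systems with jumps on infinite horizon, arXiv:2201.00314.
\end{thebibliography}

\end{document}
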